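# A trace threshold for synchronizing three or more large clusters of nonidentical linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much coupling inside the clusters is needed for cluster synchronization of nonidentical linear systems. The agents use the dynamic couplings of Liu, Wong and Cheng, and the signed, zero-row-sum weights between clusters may be designed freely. Suppose that there are at least three clusters, that their sizes exceed an explicit polynomial bound, and that the largest satisfies a balance condition. The intra-cluster subgraphs are then shown to matter only through their total weight: synchronization is achievable if and only if this weight exceeds a threshold given by the traces of the system matrices on their common irreducible blocks. In particular, if the sizes are balanced and the system matrices have negative traces and no common invariant subspace, no intra-cluster link is needed, however unstable the agents are. Counterexamples show that the threshold can fail for two clusters, for small clusters, and for one dominant cluster.

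## I. Introduction

Cluster synchronization requires the agents of each group in a network to agree while different groups follow different trajectories. A standard setting allows signed links between the groups, balanced so that they exert no influence once every group has synchronized. It has been studied for integrators [2], [3], identical linear systems [4], and nonidentical systems [1], [5]. The graph conditions in [1], [4], [5] rely on a spanning tree in every cluster and sufficiently strong intra-cluster couplings. Different conditions apply to nonnegative graphs, where inter-cluster links themselves provide damping [6], [7].

For nonidentical linear agents, Liu, Wong and Cheng [1] reduced the problem to the stability of one matrix that mixes the graph with the agent models. They proved that spanning trees are necessary when the clusters are connected acyclically, and gave a cyclic example in which one of two clusters has no internal link. This raises a question: *how much of the intra-cluster coupling can be replaced by links between clusters?*

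For complete synchronization of identical systems, Nishikawa and Motter [8] found the least total weight. In the present setting, their trace argument shows that every agent but one in each cluster must pay for the most unstable eigenvalue of the common model. Heterogeneity is known to improve stability in many networks [9], [10], but those works do not determine the least coupling that nonidentical models need.

This paper determines it for three or more large, suitably balanced clusters, with arbitrary system matrices and prescribed intra-cluster subgraphs. When the models have no common invariant subspace, the price per agent is the *mean* of the eigenvalues of its model, in place of their largest real part. The price may be negative even if every convex combination of the models is unstable. An arbitrarily small mismatch between identical models produces the whole saving, at the expense of large inter-cluster weights.

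Trace criteria are familiar from vibrational control [11], stabilization by rotation [12], and eigenvalue assignment with prescribed diagonal entries or blocks [13], [14]. There the designer chooses individual matrix entries. Here every link acts on the state of an agent as a scalar, so any mixing of the internal modes has to come from the differences between the models. The proof borrows fast rotation from [12], the averaging of models under strong coupling from [15], and the linear parametrization of closed-loop polynomials from dynamic pole placement [16].

Section II formulates the problem. Section III gives an algebraic result, derives the threshold from it, and examines the hypotheses. Section IV contains examples and Section V concludes. The remaining proofs are in the Appendix.

## II. Problem Statement

Consider $L$ agents divided into clusters $\mathcal C_1,\dots,\mathcal C_N$ of sizes $l_i\ge2$, with dynamics
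$$\dot x_l=A_ix_l+B_iu_l,\qquad x_l\in\mathbb R^n,\quad l\in\mathcal C_i. \tag{1}$$
Put $d_i=l_i-1$ and $d=\sum_id_i=L-N$.

### A. Interaction graph and intra-cluster weight

Let $a_{lk}\in\mathbb R$ be the weight of the link from agent $k$ to agent $l$, with $a_{ll}=0$. Partition the graph Laplacian into blocks $L_{ij}$ according to the clusters, and let $\mathcal G_i$ be the subgraph on $\mathcal C_i$. The couplings of [1] are, for $l\in\mathcal C_i$,
$$u_l=K_i\eta_l,\qquad \dot\eta_l=(A_i+B_iK_i)\eta_l+c\Big[c_i\sum_{k\in\mathcal C_i}a_{lk}(\zeta_k-\zeta_l)+\sum_{k\notin\mathcal C_i}a_{lk}(\zeta_k-\zeta_l)\Big], \tag{2}$$
where $\zeta_l=\eta_l-x_l$ and $c,c_i>0$. The *total intra-cluster weight* is
$$w=c\sum_{i=1}^Nc_i\sum_{l,k\in\mathcal C_i}a_{lk}.$$

### B. The design problem

**Definition 1** ([1]). System (1)–(2) achieves *$N$-cluster synchronization* if two conditions hold. First, for all initial values, every $\eta_l$ and every intra-cluster difference $x_l-x_k$ tends to zero. Second, for any $x_l(0)$'s, some choice of the $\eta_l(0)$'s prevents all inter-cluster differences from tending to zero.

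The following assumptions from [1] are in force throughout.

**Assumption 1.** Each $(A_i,B_i)$ is stabilizable, and $K_i$ is the stabilizing Riccati gain of [1].

**Assumption 2.** No $A_i$ is Hurwitz.

**Assumption 3.** $L_{ij}\mathbf 1=0$ for all $i,j$.

Obtain $\hat L_{ij}$ from $L_{ij}$ by subtracting the first row from the others and then deleting the first row and column. Let $M\in\mathbb R^{d\times d}$ have blocks $M_{ii}=cc_i\hat L_{ii}$ and $M_{ij}=c\hat L_{ij}$, and set
$$H=\hat{\mathbf A}-M\otimes I_n,\qquad \hat{\mathbf A}=\operatorname{blockdiag}\{I_{d_1}\otimes A_1,\dots,I_{d_N}\otimes A_N\}.$$
The matrix $H$ governs the intra-cluster differences of the $\zeta_l$'s.

**Lemma 1** ([1, Theorem 1]). *System (1)–(2) achieves $N$-cluster synchronization if and only if $H$ is Hurwitz.*

The problem is to choose the inter-cluster weights when the $\mathcal G_i$'s, $c$ and the $c_i$'s are given. Any real $d_i\times d_j$ matrix $X$ occurs as $\hat L_{ij}$, by taking
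$$L_{ij}=\begin{bmatrix}0&0\\-X\mathbf 1&X\end{bmatrix}. \tag{3}$$
Thus the diagonal blocks of $M$ are prescribed, the other blocks are free, and $\operatorname{tr}M=w$. Define
$$\alpha^*=\inf\{\alpha(H):\ M_{ij}\text{ real},\ i\ne j\}.$$
Synchronization is achievable exactly when $\alpha^*<0$.

*Notation:* $\alpha(X)$ is the largest real part of an eigenvalue of $X$, $[X,Y]=XY-YX$, and $\mathbf i=\sqrt{-1}$. Scalars are identified with multiples of $I$. A matrix is nonderogatory if it is similar to a companion matrix. "No common invariant subspace" refers to real subspaces other than zero and the whole space.

## III. Conditions for Achieving Cluster Synchronization

Choose a real basis in which all the $A_i$'s are block upper triangular, with diagonal blocks $A_i^{(k)}$ of size $n_k$, such that $A_1^{(k)},\dots,A_N^{(k)}$ have no common invariant subspace for each $k$. Define
$$\gamma=\max_k\ \frac1{n_k}\sum_{i=1}^Nd_i\operatorname{tr}A_i^{(k)}. \tag{4}$$
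By the Jordan–Hölder theorem, $\gamma$ does not depend on the basis. The following fact will be used several times.

**Lemma 2** ([17]). *A real or complex square matrix of trace zero is similar, over the same field, to a matrix with zero diagonal.*

### A. An algebraic condition

We first treat an auxiliary network in which almost all weights are free. Call any real affine combination of the $A_i$'s a *type*. Fix a type $\bar A$, let $\bar\gamma=\max_k\operatorname{tr}\bar A^{(k)}/n_k$, and put
$$h=4Nn^4,\qquad D=n^2h,\qquad q=2h+2D+2,\qquad \kappa=3h+2q\le48Nn^6.$$

**Theorem 1.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. For each $a$ in a finite set, let $C_a$ be a type and let $\Gamma_{aa}\in\mathbb F^{m_a\times m_a}$ be nonderogatory with trace zero. Suppose that:*

1. *the $C_a$'s take at most $4N$ values, and $\sum_am_a(C_a-\bar A)=0$;*
2. *there are types $G_1,\dots,G_N$ with mean $\bar A$ whose affine hull contains every $A_i$, and disjoint sets $\mathcal J_1,\dots,\mathcal J_N$ of $\kappa$ indices each, with $m_a=1$ and $C_a=G_i$ for $a\in\mathcal J_i$.*

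*Then, for every $\varepsilon>0$, there is a matrix $\Gamma$ over $\mathbb F$ with diagonal blocks $\Gamma_{aa}$ such that*
$$\alpha\big(\operatorname{blockdiag}\{I_{m_a}\otimes C_a\}+\Gamma\otimes I_n\big)<\bar\gamma+\varepsilon.$$

The proof is given in Appendices A and B.

### B. Graph topological conditions

Label the clusters so that $\mathcal C_1$ is a largest one. Let $\nu\ge1$ be the degree of the minimal polynomial of $\hat L_{11}$, and put $d_0=300Nn^6$.

**Assumption 4.** $N\ge3$, every $d_i\ge d_0$, and
$$d_1-\nu+(N-2)d_0\le d_2+\dots+d_N. \tag{5}$$

Given the other two requirements, (5) holds for all subgraphs if the two largest clusters have equal size. It holds for all sizes if $\mathcal G_1$ is a directed path, because then $\nu=d_1$. The main result is as follows.

**Theorem 2.** *One always has $\alpha^*\ge(\gamma-w)/d$. Under Assumption 4,*
$$\alpha^*=\frac{\gamma-w}{d}, \tag{6}$$
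*and hence the inter-cluster weights can be chosen to achieve $N$-cluster synchronization if and only if $w>\gamma$.*

*Proof.* The matrix $H$ is similar to a block triangular matrix whose diagonal blocks are $\operatorname{blockdiag}\{I_{d_i}\otimes A_i^{(k)}\}-M\otimes I_{n_k}$. The $k$th block has size $dn_k$ and trace $\sum_id_i\operatorname{tr}A_i^{(k)}-n_kw$. This gives the lower bound. For the upper bound, we use fast rotations to split the network into two networks to which Theorem 1 applies.

*Step 1: normalization.* Subtract the scalar $\operatorname{tr}M_{ii}/d_i$ from both $A_i$ and $M_{ii}$. This leaves $H$ and $\nu$ unchanged and makes each $M_{ii}$ traceless. With the new $A_i$'s, take $\bar A=\frac1d\sum_id_iA_i$. Then $\bar\gamma$ is the right-hand side of (6).

Let $d_i'=d_i-(6\kappa+3)$, and note that $6\kappa+3<d_0$. Let $b$ be the least nonnegative integer with
$$b\ge d_1'-\sum_{j>1}d_j',\qquad b\equiv\sum_jd_j'\pmod 2.$$
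By (5), either $b\le1$ or $b<\nu$.

A change of basis within a cluster preserves $\hat{\mathbf A}$. By Lemma 2, we may assume that each $M_{ii}$ has zero diagonal. We may also assume that the leading $b\times b$ block of $M_{11}$ is a nilpotent Jordan block. Indeed, if $b\ge2$, start the basis with independent vectors $v,M_{11}v,\dots,M_{11}^bv$, and apply Lemma 2 only to the trailing block of size $d_1-b$.

*Step 2: cells.* Partition the $d$ coordinates of $M$ into cells as follows.

- The first $b$ coordinates of cluster 1 are *singles*.
- For each $i$ modulo $N$, form $2\kappa+1$ *triples of index $i$*, with coordinates in the clusters $i,i+2,i+1$, in this order. This uses $6\kappa+3$ coordinates of every cluster.
- An even number $2p$ of coordinates remain, at most $p$ in any cluster. List them cluster by cluster, and join the $x$th and the $(x+p)$th into a *pair*.

No cell meets a cluster twice. Two pairs are of the same *kind* if they meet the same clusters. The list has at most $N-1$ cluster boundaries, so there are at most $N$ kinds.

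To a single, a pair or a triple $a$, assign respectively
$$J_a=0,\qquad J_a=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad J_a=\begin{bmatrix}0&1&0\\t-1&0&-t\\0&1&0\end{bmatrix},$$
where each triple has its own real parameter $t$. Each $J_a$ has simple eigenvalues in $\{0,\pm\mathbf i\}$. The table lists left and right eigenvectors for $\theta\in\{0,\mathbf i\}$, together with the resulting compression $C_a^\theta$ of $\hat{\mathbf A}$.

| Cell | $\theta$ | $\ell_a^\theta$ | $(r_a^\theta)^T$ | $C_a^\theta$ |
|---|---|---|---|---|
| single | $0$ | $1$ | $1$ | $A_1$ |
| pair in clusters $i,j$ | $\mathbf i$ | $\frac12(1,-\mathbf i)$ | $(1,\mathbf i)$ | $\frac12(A_i+A_j)$ |
| triple of index $i$ | $0$ | $(1,0,-1)$ | $(t,0,t-1)$ | $tA_i+(1-t)A_{i+1}$ |
| triple of index $i$ | $\mathbf i$ | $\frac12(1-t,-\mathbf i,t)$ | $(1,\mathbf i,1)$ | $\frac12((1-t)A_i+A_{i+2}+tA_{i+1})$ |

Let $J$ be the direct sum of the $J_a$'s. If $X$ is real with cluster-diagonal blocks $-M_{ii}$, then $M=-\Omega J-X$ is an allowed choice for every real $\Omega$. Write $X_{aa'}$ for the block of $X$ between two cells. On the cells having the eigenvalue $\theta$, define
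$$\Gamma^\theta_{aa'}=\ell_a^\theta X_{aa'}r_{a'}^\theta,\qquad H_\theta=\operatorname{blockdiag}\{C_a^\theta\}+\Gamma^\theta\otimes I_n.$$
This is the compression of $\hat{\mathbf A}+X\otimes I_n$ to the $\theta$-eigenspace of the diagonalizable matrix $J\otimes I_n$. By first-order perturbation of semisimple eigenvalues [18, Section II.2.3], the eigenvalues of $H$ are $\Omega\theta+\lambda+o(1)$ as $\Omega\to\infty$, where $\lambda$ runs over the spectrum of $H_\theta$ and $H_{-\mathbf i}=\overline{H_{\mathbf i}}$. Hence
$$\alpha^*\le\max\{\alpha(H_0),\alpha(H_{\mathbf i})\}. \tag{7}$$

*Step 3: choice of the parameters.* The matrices $A_i-A_{i+1}$ sum to zero and span the space $\mathcal D$ of differences of types. For either $\theta$, the type of a triple of index $i$ is a fixed type plus a nonzero constant times $t(A_i-A_{i+1})$. So there are parameters $t_1,\dots,t_N$ whose $N$ types $G_i$ have mean $\bar A$. Adding a common number to these parameters preserves the mean. If that number is large, the matrices $G_i-\bar A$ span $\mathcal D$.

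Give the parameters found for $\theta=0$ to $\kappa$ triples of each index, and those found for $\theta=\mathbf i$ to another $\kappa$. Use the remaining $N$ triples to make the mean of all the $C_a^0$'s equal to $\bar A$. Since $\sum C_a^0+2\sum C_a^{\mathbf i}=d\bar A$, the $C_a^{\mathbf i}$'s also have mean $\bar A$.

*Step 4: application of Theorem 1.* The diagonal blocks are fixed as follows.

- For each triple, set $X_{aa}=0$, so that $\Gamma^\theta_{aa}=0$.
- On the singles together, $\Gamma^0$ is nilpotent and nonderogatory by Step 1.
- On the pairs of one kind, $\Gamma^{\mathbf i}_{aa'}=\frac12(x_{11}+x_{22})+\frac{\mathbf i}2(x_{12}-x_{21})$, where $X_{aa'}=[x_{uv}]$. The real part of this block is prescribed and has zero diagonal, while the imaginary part is free. Take the latter to be a large multiple of a traceless diagonal matrix with distinct entries. The block is then traceless with distinct eigenvalues.

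Theorem 1 applies over $\mathbb R$ for $\theta=0$ and over $\mathbb C$ for $\theta=\mathbf i$. It gives matrices $\Gamma^0,\Gamma^{\mathbf i}$ with these diagonal blocks and with $\alpha(H_\theta)<\bar\gamma+\varepsilon$. Keeping them fixed, perturb the parameters of the triples so that they are pairwise distinct and different from $0$ and $1$. The strict inequalities persist.

*Step 5: realization.* Let $a\ne a'$ be cells that are neither two singles nor two pairs of one kind. We claim that the free entries of $X_{aa'}$ can give $\Gamma^0_{aa'}\in\mathbb R$ and $\Gamma^{\mathbf i}_{aa'}\in\mathbb C$ arbitrary values simultaneously. Here a quantity is omitted when $\theta$ is not an eigenvalue of both cells.

Suppose not. Then a nonzero real linear functional annihilates the range of the corresponding linear map. So, for some $(\beta_0,\beta_1)\ne0$, the matrix
$$Z=\beta_0\,r_{a'}^0\ell_a^0+\operatorname{Re}\big(\beta_1\,r_{a'}^{\mathbf i}\ell_a^{\mathbf i}\big)$$
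vanishes at all positions joining different clusters. Applying $Z$ to the vectors $r_a^\theta$ shows that $Z\neq0$. Also $J_{a'}Z=ZJ_a$.

Each row and column of $Z$ has at most one nonzero entry. Its kernel and range are therefore coordinate subspaces, invariant under $J_a$ and $J_{a'}$ respectively. The graphs of $J_a$ and $J_{a'}$ are strongly connected, so $Z$ is invertible.

The two cells thus meet the same clusters, and so both are triples. Their middle coordinates must correspond, which means that they have the same index and $Z$ is diagonal. A diagonal similarity preserves $(J_a)_{23}(J_a)_{32}=-t$. This contradicts the distinctness of the parameters.

Hence some $X$ realizes both $\Gamma^0$ and $\Gamma^{\mathbf i}$, and (7) gives $\alpha^*<\bar\gamma+\varepsilon$. ∎

Two special cases follow at once.

**Corollary 1.** *Let Assumption 4 hold with $\nu$ replaced by $1$. Cluster synchronization is achievable without intra-cluster links if and only if $\gamma<0$. If $\gamma\ge0$, a single intra-cluster link with $cc_ia_{lk}>\gamma$ suffices, wherever it is placed.*

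**Corollary 2.** *Let Assumption 4 hold. If the $A_i$'s have no common invariant subspace, cluster synchronization is achievable if and only if*
$$w>\frac1n\sum_{i=1}^N(l_i-1)\operatorname{tr}A_i.$$

**Remark 1.** Under an acyclic partition, or with a Lyapunov matrix that is block diagonal over the clusters as in [1, Theorem 2], every diagonal block of $H$ must be Hurwitz. This forces $w>\sum_id_i\alpha(A_i)$. Such conditions therefore cannot reach the range $\gamma<w\le\sum_id_i\alpha(A_i)$.

**Remark 2.** For identical models, (4) gives $\gamma=d\,\alpha(A)$. Tuples without a common invariant subspace are dense. So, under Assumption 4, an arbitrarily small mismatch moves the threshold arbitrarily close to $d\operatorname{tr}A/n$. For a fixed $w<d\,\alpha(A)$ and fixed subgraphs, the inter-cluster weights must diverge as the mismatch vanishes, since a bounded sequence would have a limit violating the lower bound in Theorem 2.

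Restrictions on the number, the size and the balance of the clusters are all needed.

**Theorem 3.** *Equality (6) can fail in each of the following situations.*

1. *For $N=2$ and any $d_1\ne d_2$, there are models with $n=2$ and directed paths $\mathcal G_i$ such that $w=\gamma$ but $\alpha^*>0$.*
2. *For any $N\ge2$, any sizes and any $n>2d$, there are models without a common invariant subspace such that $\gamma=0$, but $\alpha^*>0$ whenever $w=0$.*
3. *If $\mathcal G_1$ has no links and $d_1>d_2+\dots+d_N$, then $\alpha^*\ge\alpha(A_1)\ge0$ for every $w$.*

The proof is given in Appendix C.

## IV. Applications and Examples

### A. Example 1: Inverted pendulums and ships

Take $N\ge3$ clusters of equal size with $d_i\ge d_0$, and consider
$$A_i=\begin{bmatrix}0&1\\g_i&-\delta\end{bmatrix}\qquad\text{or}\qquad A_i=\begin{bmatrix}0&1\\0&-1/\tau_i\end{bmatrix},$$
where $\delta,\tau_i>0$ and the $g_i$'s are positive and distinct.

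The first family describes damped inverted pendulums of different lengths. Every convex combination of these matrices has a positive eigenvalue. They have no common eigenvector, so $\gamma=-d\delta/2$. The clusters can therefore be synchronized without internal links, with $\alpha(H)$ arbitrarily close to $-\delta/2$, however large the $g_i$'s are.

The second family is the ship model of [1]. Its traces are also negative, but it is triangular, and (4) gives $\gamma=0$. One intra-cluster link in the whole network is necessary, and any positive weight on it is sufficient.

### B. Example 2: Six unstable agents

The bound of Theorem 2 can be attained well below the sizes in Assumption 4. Let $N=3$, $l_i=2$, $c=1$, $B_i=[1\ \ 0]^T$, and
$$A_i=\begin{bmatrix}1/2&\omega_i\\-\omega_i&-3/2\end{bmatrix},\quad(\omega_1,\omega_2,\omega_3)=(\tfrac12,0,-\tfrac12),\quad M=\begin{bmatrix}0&10&0\\-12&0&8\\0&10&0\end{bmatrix}.$$
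The graph given by (3) has eight links, none inside a cluster. Every convex combination of the $A_i$'s has an eigenvalue of at least $(\sqrt3-1)/2$.

With $z_i=s-\frac12-A_i$, a Schur complement gives
$$\det(s-\tfrac12-H)=\det(z_1z_2z_3+120z_3-80z_1)=p(s^2),$$
$$p(x)=x\big(x+\tfrac{173}4\big)^2-\big(3x+\tfrac{163}4\big)^2-4x+10^4.$$
The signs of $p$ at $0,-15,-40,-50$ are $+,-,+,-$. So $p$ has three negative roots, and every eigenvalue of $H$ has real part $-\frac12=\gamma/d$. If all three clusters had the model $A_2$, synchronization would require $w>3/2$.

## V. Conclusions

For three or more large, suitably balanced clusters, this paper shows that synchronizability by inter-cluster design depends only on the total intra-cluster weight and the trace threshold (4). The result concerns existence and gives no bound on the inter-cluster weights or on transients. The trade-off between these quantities and the mismatch of the models remains open. So do the exact threshold for two clusters and the smallest sizes for which (6) holds, where Theorem 3 and Assumption 4 leave a gap between orders $n$ and $n^6$.

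## Appendix

### A. Lemmas for Theorem 1

Deleting the off-diagonal blocks of the triangular forms of the $A_i$'s preserves the hypotheses of Theorem 1 and the spectrum in its conclusion. In Appendices A and B we therefore take the $A_i$'s to be block diagonal.

Let $\mathcal B$ be the smallest real matrix algebra that contains $I$ and all the $A_i-A_j$'s and is closed under $X\mapsto[\bar A,X]$. All types lie in $\bar A+\mathcal B$. Call $Y\in\bar A+\mathcal B$ *good* if $\alpha(Y)\le\bar\gamma$.

**Lemma 3.** *For each integer $m\ge2$, the matrix $m\bar A$ is a sum of $m$ good matrices.*

*Proof.* Let $\mathcal N=\{X\in\mathcal B:\operatorname{tr}XY=0\text{ for all }Y\in\mathcal B\}$. This ideal consists of nilpotent matrices, so it is nilpotent. It also contains every nilpotent ideal of $\mathcal B$. It is closed under $[\bar A,\cdot]$, because $\operatorname{tr}([\bar A,X]Y)=-\operatorname{tr}(X[\bar A,Y])$.

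On the $k$th block, $\mathcal N\mathbb R^{n_k}$ is thus a proper subspace invariant under $\mathcal B$ and $\bar A$, hence under all the $A_i$'s. It must be zero. So $\mathcal N=0$, the trace form on $\mathcal B$ is nondegenerate, and $\mathcal B$ is semisimple.

Choose $U\in\mathcal B$ with $\operatorname{tr}((\bar A-U)X)=0$ for all $X\in\mathcal B$. For $X,Y\in\mathcal B$,
$$\operatorname{tr}([\bar A-U,X]Y)=\operatorname{tr}((\bar A-U)[X,Y])=0.$$
Hence $\bar A-U$ commutes with $\mathcal B$.

By Wedderburn's theorem, $\mathcal B$ is a product of full matrix algebras over the reals, the complex numbers or the quaternions. In each factor, subtract a real scalar from $U$ to make its entrywise real part traceless. By Lemma 2, a real similarity then makes the diagonal purely imaginary. Any such matrix is a skew-Hermitian matrix plus a strictly upper triangular one. Therefore
$$\bar A=Z+U_1+U_2,$$
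where $Z$ commutes with $\mathcal B$ and $U_1,U_2\in\mathcal B$ have all their eigenvalues on the imaginary axis.

The matrix $Z$ commutes with every $A_i\in Z+\mathcal B$. By Schur's lemma, $Z^{(k)}$ has an irreducible real minimal polynomial. Its eigenvalues thus share the real part $\operatorname{tr}Z^{(k)}/n_k=\operatorname{tr}\bar A^{(k)}/n_k$. Since $Z$ commutes with $U_1$ and $U_2$, the matrices $Z+mU_1$, $Z+mU_2$ and $Z$ are good. Take the first two together with $m-2$ copies of the third. ∎

Let $\mathcal B_{\mathbb C}$ be the complexification of $\mathcal B$, of dimension $\rho\le n^2$. The matrix polynomials $\sum_kX_k(s-\bar A)^k$ with $X_k\in\mathcal B_{\mathbb C}$ form a ring $\mathcal R$, since $\mathcal B$ is closed under $[\bar A,\cdot]$. Write $\mathcal R_m$ for its elements of degree at most $m$. For any type $C$, each element has a unique expansion in powers of $s-C$ with left coefficients in $\mathcal B_{\mathbb C}$, and another with right coefficients. Division by a monic element can be carried out within $\mathcal R$.

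A *letter* is a polynomial $s-C-\mu$, with type $C$ and *shift* $\mu\in\mathbb C$. A *word* is an ordered product of letters. For a word $f$, let $E(f)$ and $F(f)$ be the complex spans of its proper prefixes and of its proper suffixes, both including the empty word $I$. A product of subspaces means the span of the products of their elements.

The next lemma shows that prefixes and suffixes of suitable words generate all polynomials of lower degree, with a loss of degree that does not grow with the length.

**Lemma 4.** *Let $\mathcal T$ be a set of at most $4N$ types containing the $G_i$'s of Theorem 1. There are a word $W$ of length $h$ in the letters $s-G_i$ and a number $\lambda_0\geq0$ with the following property. Write $W_\lambda(s)=W(s-\lambda)$. Let $\Pi$ be any word whose types lie in $\mathcal T$ and whose shifts satisfy $|\operatorname{Re}\mu|\le\beta$, and let $\lambda>\lambda_0+\beta$. Then*
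$$f=\Pi\,W\,W_{-\lambda},\qquad g=(s-G_1)^q\,W_\lambda \tag{8}$$
*satisfy $E(f)F(g)\supseteq\mathcal R_{m-q}$, where $m=\deg fg$.*

*Proof.* Fix $C\in\mathcal T$, put $z=s-C$, and represent $\sum X_kz^k$ by the polynomial $\sum X_k\xi^k$ in a scalar variable $\xi$. Right multiplication by $z$ becomes multiplication by $\xi$. Left multiplication by $s-G_i$ becomes $\xi-T_i$, where $T_iX=G_iX-XC$.

We first show that a subspace $\mathcal S\subseteq\mathcal B_{\mathbb C}$ which contains $I$ and is invariant under all the $T_i$'s equals $\mathcal B_{\mathbb C}$. Every type is an affine combination of the $G_i$'s. So $\mathcal S$ is invariant under $[C,\cdot]$ and under left multiplication by differences of types. The algebra $\{Y\in\mathcal B:Y\mathcal S\subseteq\mathcal S\}$ contains these differences. It is closed under $[C,\cdot]$, because $[C,Y]X=[C,YX]-Y[C,X]$, and hence under $[\bar A,\cdot]$. It therefore equals $\mathcal B$, and $\mathcal S=\mathcal B_{\mathbb C}$.

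Fix $\xi_0$ outside the spectra of the $T_i$'s. The span of the values at $\xi_0$ of all words of length at most $v$ in the letters $s-G_i$ increases strictly with $v$ until it is invariant. Its dimension is thus at least $\min\{v+1,\rho\}$.

Suppose that the values of the prefixes of a given word, including the word itself, span a space of dimension $v<\rho$. Left multiplication by that word is invertible at $\xi_0$. So appending at most $v$ suitable letters enlarges the span. After at most $\rho(\rho-1)/2$ letters in total, the span is $\mathcal B_{\mathbb C}$.

Do this successively for all $C\in\mathcal T$ to obtain a word $W'$. The mirror argument, with right coefficients, gives a word $W''$ with the same property for suffixes. Their total length is less than $h$. Insert letters between them to obtain $W=W'\cdots W''$ of length $h$.

For each $C$, choose $\rho$ proper prefixes of $W$ that are independent at $\xi_0$. Their determinant in a basis of $\mathcal B_{\mathbb C}$ is a nonzero polynomial $\pi_C(\xi)$ of degree at most $D$. Define $\pi'_C$ from suffixes in the same way. Cramer's rule gives, for every $\sigma$,
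$$\mathcal R_k\,\pi_C(z-\sigma)\subseteq E(W_\sigma)\operatorname{span}\{I,z,\dots,z^{k+D}\}. \tag{9}$$
The remainder on right division by a letter $y=s-C-\mu$ is the value at $\xi=\mu$, and likewise on the left. Hence, for $k\ge h$,
$$\mathcal R_{k+1}\subseteq E(W_\sigma)+\mathcal R_k\,y\quad\text{if }\pi_C(\mu-\sigma)\ne0, \tag{10}$$
$$\mathcal R_{k+1}\subseteq F(W_\sigma)+y\,\mathcal R_k\quad\text{if }\pi'_C(\mu-\sigma)\ne0. \tag{11}$$
Choose $\lambda_0$ so that all roots of all the $\pi_C$'s and $\pi_C'$'s have modulus at most $\lambda_0/2$.

Now take $C=G_1$. The polynomials $\pi_1=\pi_C(z)$ and $\pi_2=\pi_C(z+\lambda)$ are coprime. So $\chi_1\pi_1+\chi_2\pi_2=I$ for some scalar polynomials $\chi_1,\chi_2$ in $z$ of degree at most $D$. For $x\in\mathcal R_h$, (9) gives
$$Wx=(Wx\chi_1)\pi_1+W(x\chi_2)\pi_2\in E(WW_{-\lambda})\operatorname{span}\{I,\dots,z^{2h+2D}\}.$$
Since $q>2h+2D$, it follows that $\Pi W\mathcal R_hW_\lambda\subseteq E(f)F(g)$.

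Apply (10) with $\sigma=-\lambda$ to the letters of $W_\lambda$, from right to left. This yields
$$\mathcal R_{2h}\subseteq E(W_{-\lambda})F(W_\lambda)+\mathcal R_hW_\lambda,$$
and therefore $\Pi W\mathcal R_{2h}\subseteq E(f)F(g)$.

Finally, apply (11) with $\sigma=\lambda$ to the letters of $\Pi W$, from left to right. As $m-q=\deg\Pi+3h$,
$$\mathcal R_{m-q}\subseteq E(\Pi W)F(W_\lambda)+\Pi W\mathcal R_{2h}\subseteq E(f)F(g).\qquad∎$$

A *segment* is a factor $\phi(s-C)$, where $C$ is a type and $\phi$ is a nonconstant monic polynomial over $\mathbb F$. Factoring $\phi$ over $\mathbb C$ makes it a word. We assign to it $\deg\phi$ nodes of type $C$.

**Lemma 5.** *Let $f,g$ be products of segments, and let $\mathbf C$ be the block diagonal matrix of the types of their nodes. Let $Q\in fg+E(f)F(g)$ have coefficients over $\mathbb F$. Then there is a matrix $\Gamma$ over $\mathbb F$ with*
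$$\det(s-\mathbf C-\Gamma\otimes I_n)=\det Q(s)$$
*whose diagonal block on each segment is nonderogatory with characteristic polynomial $\phi$.*

*Proof.* Write $g=\phi_p(z_p)\cdots\phi_1(z_1)$, where $z_u=s-C_u$. The polynomials
$$z_u^v\,\phi_{u-1}(z_{u-1})\cdots\phi_1(z_1),\qquad 1\le u\le p,\quad 0\le v<\deg\phi_u,$$
span $F(g)$. Stack them by increasing degree in a block column $\mathbf g$.

Let $\Gamma_g$ have ones on the whole superdiagonal, the negated lower coefficients of $\phi_u$ in the last row of its $u$th diagonal block, and zeros elsewhere. Put $\Delta_g=s-\mathbf C_g-\Gamma_g\otimes I_n$, where $\mathbf C_g$ is the part of $\mathbf C$ belonging to $g$. Then $\det\Delta_g=\det g$ and $\Delta_g\mathbf g=e_g\otimes g$, where $e_g$ is the last unit vector.

The transposed construction gives a block row $\mathbf f$ spanning $E(f)$, with $\det\Delta_f=\det f$ and $\mathbf f\Delta_f=e_f^T\otimes f$.

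By hypothesis, $Q=fg+\mathbf f(X\otimes I_n)\mathbf g$ for some scalar matrix $X$. If $\mathbb F=\mathbb R$, replace $X$ by its real part. A Schur complement and the identity $\det(I+UV)=\det(I+VU)$ give
$$\det\begin{bmatrix}\Delta_f&X\otimes I_n\\-e_ge_f^T\otimes I_n&\Delta_g\end{bmatrix}=\det f\,\det g\,\det\big(I+f^{-1}\mathbf f(X\otimes I_n)\mathbf g\,g^{-1}\big)=\det Q.$$
The matrix on the left has the required form. ∎

### B. Proof of Theorem 1

*Proof.* The plan is to arrange the nodes as in (8) and then alter only the lower coefficients of $fg$. Let
$$P(x)=\prod_{k=1}^{q/2}(x^2+k^2),\qquad P_\Omega(x)=\Omega^qP(x/\Omega),\qquad \Phi_0=\prod_{i=1}^NP_\Omega(s-G_i),$$
where $\Omega>0$. Let $W$ be given by Lemma 4 for the set of the $C_a$'s.

Regard as segments the $N$ factors of $\Phi_0$, the letters of $W$ and $W_{\pm\lambda}$, and $(s-G_1)^q$. For each $i$, these need at most $3h+2q=\kappa$ nodes labeled $G_i$, which we take from $\mathcal J_i$. For every unused index $a$, form the segment $\phi_a(s-C_a)$, where $\phi_a$ is the characteristic polynomial of $\Gamma_{aa}$.

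Put $\Pi=\Phi_0\prod_a\phi_a(s-C_a)$. The shifts in $\Phi_0$ are imaginary, so one real $\lambda$ satisfies Lemma 4 for all $\Omega$. Fix it, and define $f,g$ by (8).

Then $fg=\Phi_0S_0$, where $S_0$ is independent of $\Omega$ and monic of degree $m'=m-Nq\ge2$. The shifts in $S_0$ sum to zero and its types have mean $\bar A$. Its coefficient of $s^{m'-1}$ is therefore $-m'\bar A$.

By Lemma 3, choose good matrices $V_1,\dots,V_{m'}$ and $Y_1,\dots,Y_N$, each family having mean $\bar A$. Choose distinct real numbers $\delta_i$ so small that each $P-\delta_i$ has only simple imaginary roots. This is possible because $P(\mathbf iy)$ is a real polynomial with simple real roots. Set
$$S_1=\prod_{u=1}^{m'}(s-V_u),\qquad\Phi_1=\prod_{i=1}^NP_\Omega(s-Y_i),\qquad\Phi_2=\prod_{i=1}^N\big(P_\Omega(s-Y_i)-\delta_i\Omega^q\big).$$
Divide on the right:
$$\Phi_0S_0-\Phi_1S_1=\Psi S_1+\Psi_0,\qquad\deg\Psi_0<m',\quad\deg\Psi<Nq. \tag{12}$$
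Define $Q=(\Phi_2+\Psi)S_1$. Its coefficients are over $\mathbb F$, and
$$Q-fg=(\Phi_2-\Phi_1)S_1-\Psi_0\in\mathcal R_{m-q}.$$
By Lemmas 4 and 5, $\det Q$ is the characteristic polynomial of some $\mathbf C+\Gamma\otimes I_n$.

The block of $\Gamma$ for an unused index $a$ is similar to $\Gamma_{aa}$. The principal submatrix on the nodes taken from $\mathcal J_i$ has trace zero, because the roots of $P_\Omega$ sum to zero and the shifts $\pm\lambda$ cancel. By Lemma 2, it is similar to a matrix with zero diagonal. These similarities act on disjoint sets of nodes, each of a single type, so they preserve $\mathbf C$. After applying them, $\Gamma$ has the prescribed diagonal blocks.

It remains to locate the roots of $\det Q$. Those of $\det S_1$ have real parts at most $\bar\gamma$. For the others, rescale each polynomial of nominal degree $k$ by $\Theta^*(x)=\Omega^{-k}\Theta(\Omega x)$, taking $k=Nq$ for $\Psi$.

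Since $\sum G_i=\sum Y_i$, the terms of order $\Omega^{-1}$ cancel in $\Phi_0^*-\Phi_1^*$, so its coefficients are $O(\Omega^{-2})$. The same holds for $S_0^*-S_1^*$. As $S_1^*$ is monic with bounded coefficients, (12) gives $\Psi^*=O(\Omega^{-2})$. Thus
$$\Phi_2^*+\Psi^*=\prod_{i=1}^N\big(P(x-Y_i/\Omega)-\delta_i\big)+O(\Omega^{-2}), \tag{13}$$
and this polynomial is monic.

Let $s_\Omega$ be roots of $\det(\Phi_2+\Psi)$, with $\Omega\to\infty$. After passing to a subsequence, $x=s_\Omega/\Omega$ converges to a root $\theta$ of exactly one $P-\delta_i$. The $i$th factor in (13) equals $x-\theta-Y_i/\Omega$ times a matrix tending to $P'(\theta)I\ne0$. The other factors tend to nonzero scalar matrices.

Multiplying by the inverses of these matrices shows that $s_\Omega-\Omega\theta$ is an eigenvalue of $Y_i+O(\Omega^{-1})$. Since $\theta$ is imaginary and $Y_i$ is good, $\limsup\operatorname{Re}s_\Omega\le\bar\gamma$. Any sufficiently large $\Omega$ therefore gives the required inequality. ∎

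### C. Proof of Theorem 3

*Proof.* In parts 1 and 2, take $B_i=I$.

*Part 1.* Use paths with unit weights and $c=c_i=1$. Let $A_i=\operatorname{diag}(1+a_i,1-a_i)$ with $a_1=d_2$ and $a_2=-d_1$. Then $w=\gamma=d$.

The matrix $H$ splits into $H_\pm=X\pm\Lambda$, where $\Lambda=\operatorname{blockdiag}\{a_1I,a_2I\}$ and $X=I-M$ has nilpotent diagonal blocks. Put $S=\operatorname{tr}\Lambda^2>0$ and $\beta=\operatorname{tr}X_{12}X_{21}$. Then $\operatorname{tr}H_\pm=0$ and $T:=-\operatorname{tr}H_\pm^2=-S-2\beta$. Since $\operatorname{tr}\Lambda^3=(a_1+a_2)S$,
$$\operatorname{tr}H_+^3-\operatorname{tr}H_-^3=2(a_1+a_2)(S+3\beta)=(d_1-d_2)(S+3T). \tag{14}$$

Suppose that $\alpha(H)\to0$ along a sequence of designs. The traces vanish, so the real parts of all eigenvalues $x+\mathbf iy$ of $H_\pm$ tend to zero. Hence $T=\sum y^2-o(1)$ and
$$\operatorname{tr}H_\pm^3=\sum(x^3-3xy^2)=o(1+|T|).$$
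This contradicts (14), because $S>0$ and $T\ge-o(1)$.

*Part 2.* Let $\xi$ be a standard normal variable. By Newton's identities, there is a real companion matrix $A$, with ones on its superdiagonal, such that $\operatorname{tr}A^k=n\,\mathbb E\xi^k$ for $k<n$. Put $A_i=A-i\,e_ne_1^T$ for $i=1,\dots,N$.

A common invariant subspace either contains $e_n$ or is annihilated by $e_1^T$. As $(A,e_n)$ is controllable and $(e_1^T,A)$ is observable, it is trivial. All the traces vanish, so $\gamma=0$.

We have $e_1^TA^ke_n=0$ for $k\le n-2$. So any product of fewer than $n$ factors $A$ and $e_ne_1^T$ that contains the latter is traceless. Let $\chi$ be the characteristic polynomial of $-M$. For every polynomial $p$ of degree less than $n$, it follows that
$$\operatorname{tr}p(H)=\operatorname{tr}p(I\otimes A-M\otimes I)=n\sum_{\mu}\mathbb E\,p(\mu+\xi),$$
where $\mu$ runs over the roots of $\chi$ with multiplicity.

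Take $g(s)=\chi(s)\chi(-s)$ and $p(s)=\mathbb E\,g(s+\mathbf i\xi)$, of degree $2d<n$. Rotation invariance of the planar normal law gives $\mathbb E\,p(\mu+\xi)=g(\mu)=0$. Hence $\operatorname{tr}p(H)=0$.

On the other hand, shifting the Gaussian integral gives
$$\operatorname{Re}p(x+\mathbf iy)=e^{x^2/2}\,\mathbb E\big[|\chi(\mathbf iy+\mathbf i\xi)|^2\cos x\xi\big].$$
On complex polynomials $\psi$ of degree at most $d$, the Hermitian form $\mathbb E[|\psi(\xi)|^2\cos x\xi]$ is positive definite at $x=0$. It remains so for $|x|\le x_0$, where $x_0>0$ depends only on $d$. So some eigenvalue of $H$ has $|x|>x_0$. If $w=0$, then $\operatorname{tr}H=0$, and therefore $\alpha(H)\ge x_0/(nd)$ for every design.

*Part 3.* The first $d_1$ columns of $M$ are supported on $d-d_1<d_1$ rows. So $Mv=0$ for some $v\ne0$ supported on cluster 1. The matrix $H$ acts as $A_1$ on $v\otimes\mathbb R^n$. ∎
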